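\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\hat\mu}
\begin{document}

\title{Maximum Likelihood with a Vanishing Cutoff\\ in Truncated Poisson Mixtures:\\ A Sharp Threshold for Counts and\\ Inconsistency with a Binomial Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

A unit has a Poisson number of records, each with a binary outcome, and units without records are not seen. We study the plug-in of the maximum likelihood estimator of the mixing distribution, computed over intensities above a deterministic cutoff $\eps_n\to0$. When only the counts are used, the estimated odds of being unseen are consistent for every mixing distribution with finite mean if, and only if, $\liminf\eps_n\log n>0$. When the outcomes are used too, no such cutoff works. For each sequence there is a fixed mixing distribution whose mean success probability is near zero, while along a subsequence its estimate approaches one with limiting probability at least one half. If $\eps_n\ge n^{-1/5}$ infinitely often, the limiting probability is one. A weighted average estimates the same mean consistently throughout the model.

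\medskip\noindent\emph{Some key words:} G-modeling; inconsistency; sieve; total positivity; zero truncation.

\section{Introduction}

This paper asks whether likelihood estimation from a truncated sample can dispense with a known lower bound on the latent intensity. Let $(\lambda,p)\sim G$, $K\sim Po(\lambda)$ and $X\mid K\sim B(K,p)$. We observe $n$ independent copies of $(X,K)$ conditioned on $K>0$. The targets are
\[
\eta_G=\E_G\,p\qquad\text{and}\qquad \psi_G=P_G(K=0)/P_G(K>0).
\]
We call this the \emph{joint model}. In the \emph{count model} only $K$ is used, and $G$ is the law of $\lambda$.

Greenshtein and Ritov (2026) propose to estimate such functionals by plugging in the semiparametric maximum likelihood estimator (SPMLE) of $G$. Their Example 7 is the count model, with $\lambda$ known to exceed some $\eps>0$. Their Example 9 is the joint model. In their Example 11 they fit it to consumer complaints, where no lower bound is known and the SPMLE is computed on a logarithmic grid. The bottom of the grid can decide the answer.

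\begin{example}
Suppose that all the observed counts equal one, and maximize the likelihood over $\lambda\ge\eps$. The maximizer has $\lambda\equiv\eps$, so the estimate of $\psi_G$ is $1/(e^\eps-1)$.
\end{example}

The natural remedy for an unknown bound is a cutoff $\eps_n$ that tends to zero. We determine which deterministic sequences give consistency for all $G$ with $\E_G\lambda<\infty$. In the count model they are exactly those with $\liminf\eps_n\log n>0$. In the joint model there are none. In particular, take any cutoff that works for counts. For some $G$ with $\lambda\le2$, adding the correctly modeled outcomes to the likelihood turns a consistent estimate of $\psi_G$ into one that diverges in probability along a subsequence.

The closest earlier work is on the species problem. Wang and Lindsay (2005) describe the extreme instability of the unrestricted estimator and propose penalties. Mao and Lindsay (2007) prove that $\psi_G$ is a discontinuous, but lower semicontinuous, function of the observed density. This excludes two-sided confidence intervals, but it does not decide whether a given estimator is consistent at a fixed $G$. The scale $1/\log n$ is familiar from the minimax theory of support size under a known lower bound, see Wu and Yang (2019). Here it appears as an exact threshold for one estimator, with a bound that $G$ may violate for every $n$.

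Without truncation, Greenshtein and Ritov (2022) prove that the plug-in for $\eta_G$ is consistent, and Ali (2026) finds the minimax exponent when $\lambda$ lies in a known interval $[a,b]$ with $a>0$. Han, Mart\'inez Le\'on and Qian (2026) show that a likelihood plug-in nearly optimally predicts the new species in a further sample, which is a finite-horizon analogue of $\psi_G$. None of these papers treats a vanishing cutoff.

\section{Preliminaries}

\subsection{Basic definitions}

Let $\mathcal G$ be the set of distributions on $(0,\infty)\times[0,1]$, or on $(0,\infty)$, with $\E_G\lambda<\infty$. Weak convergence together with convergence of $\E_G\lambda$ makes it a Polish space. Write $\mu(\phi)=\int\phi\,d\mu$, and represent $G$ by
\[
d\mu=e^{-\lambda}\,dG/P_G(K>0),\qquad\text{so that }\mu(e^\lambda-1)=1 .
\]
Then
\begin{equation}\label{eq:fun}
\psi_G=\mu(1),\quad
\eta_G=\frac{\E(X/K\mid K>0)+\mu(p)}{1+\mu(1)},\quad
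1-\eta_G\le\frac{1+\mu(1-p)}{1+\mu(1)} .
\end{equation}
In the count model put $z=\lambda$ and $y=K$. In the joint model put $z=(u,v)=(\lambda p,\lambda(1-p))$ and $y=(X,K-X)$. In multi-index notation, the observed density is
\[
f_y=c_y/y!,\qquad c_y=\mu(z^y),\qquad y\ne0 .
\]

Let $0<\eps\le1$. A \emph{fit} to a probability vector $a$ is a measure $\hm$ of this form, supported on $\{\lambda\ge\eps\}$, whose density $\hat f$ maximizes $\sum a_y\log \hat f_y$. An SPMLE is a fit to the empirical frequencies, with $\eps=\eps_n$. Its plug-in values are $\hat\psi$ and $\hat\eta$. Throughout, $\eps_n\to0$ is deterministic. Every event that we assert concerning the SPMLE holds for all its versions at once.

We write $H^2(f,g)=\sum(\sqrt{f_y}-\sqrt{g_y})^2$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Mixture likelihoods: a brief review}

We fit only to empirical frequencies and to densities of finitely supported mixtures. Fits then exist, by upper semicontinuity on the compactified parameter set. Differentiating toward a point mass gives the gradient condition (Lindsay, 1995):
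\begin{equation}\label{eq:D}
D(z):=\sum_{y\neq0}\Bigl(\frac{a_y}{\hat f_y}-1\Bigr)\frac{z^y}{y!}\le0\ \text{ for }\lambda\ge\eps,\qquad D=0\text{ on }\operatorname{supp}\hm ,
\end{equation}
with $0/0=0$. In the count model, support points above $\eps$ are therefore zeros of $D$ of order at least two. Also, $D(j)\le0$ gives
\begin{equation}\label{eq:ratio}
a_j/\hat f_j\le j!\,e^j/j^j\le e\sqrt j .
\end{equation}

We use Descartes' rule in two forms (P\'olya and Szeg\H o, 1976, Part V). A nonzero entire function has no more positive zeros, with multiplicity, than its real Taylor coefficients have sign changes. A nonzero finite sum $\sum b_ix_i^s$, with $0<x_1<x_2<\cdots$, has no more real zeros $s$ than $(b_i)$ has sign changes. Counting the zeros of $D$ goes back to Simar (1976) and Lindsay and Roeder (1993).

\subsection{Overview and further preliminaries}

The argument is arranged as follows.
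\begin{enumerate}
\item Section \ref{sec:ex} gives a consistent estimator and two unfavorable designs.
\item Sections \ref{sec:large} and \ref{sec:small} prove the threshold for counts, Theorem \ref{th:count}.
\item Section \ref{sec:joint} proves the failure in the joint model, Theorem \ref{th:joint}.
\end{enumerate}
We need three tools. The first is a form of the usual inequality for convex models, compare Patilea (2001).

\begin{lemma}\label{lem:hell}
Let $\hm$ be a fit to $a$, and let $\nu$ represent a mixture with density $g$. Then
\[
\nu(D)\ge\bigl(H(\hat f,g)-H(a,g)\bigr)_+^2-H^2(a,g).
\]
In particular, $H(\hat f,g)\le2H(a,g)$ if $\nu$ is supported on $\{\lambda\ge\eps\}$.
\end{lemma}
\begin{proof}
With $q=\sqrt{ag}$ we have $\nu(D)+H^2(a,g)=\sum(\hat f-q)^2/\hat f\ge H^2(\hat f,q)$. Moreover $H(q,g)\le H(a,g)$, since $q$ lies between $a$ and $g$.
\end{proof}

For empirical frequencies,
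\begin{equation}\label{eq:emp}
\E H^2(a,f)\le\sum_y\min(1/n,2f_y).
\end{equation}
Comparing with $G$ conditioned on $\lambda\ge\eps_n$, we get $H(\hat f,f)\to0$ in probability for every fixed $G$, in both models.

The second tool rests on total positivity (Karlin, 1968). Let $c_j$ be the moments of a finite, compactly supported measure on $[0,\infty)$ with $c_1>0$. For $M\le\infty$, let $\mathcal H_M$ be the Hilbert space of entire functions
\[
P=\sum_{1\le j\le M}P_j\lambda^j,\qquad \|P\|^2=\sum j!\,c_jP_j^2<\infty .
\]

\begin{lemma}\label{lem:tp}
(i) If $P$ is a polynomial with $P(0)=0$ and $x$ is real, then $\|(\lambda-x)P\|^2\ge(c_2/c_1)\|P\|^2$.

(ii) Let $q$ be a monic polynomial of degree less than $M$ with all its zeros nonnegative, and let $x_0\ge0$. On the multiples of $\lambda q$ in $\mathcal H_M$, the functional $P\mapsto(P/\lambda q)(x_0)$ is represented by $F=\lambda qA$, where $A(0)>0$ and $A$ has nonnegative Taylor coefficients.
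\end{lemma}
\begin{proof}
(i) Multiplication by $\lambda$ is a weighted shift $S$ with squared weights $(j+1)c_{j+1}/c_j$. Since $c_{j+1}/c_j$ is nondecreasing, the diagonal operator $S^*S-SS^*$ is at least $c_2/c_1$. Now use
\[
\|(S-x)P\|^2=\|(S^*-x)P\|^2+\langle(S^*S-SS^*)P,P\rangle .
\]
(ii) The functions $P/\lambda$ have reproducing kernel $k(s,t)=\sum_j(st)^{j-1}/(j!c_j)$. Let $x$ list the zeros of $q$, assumed distinct at first. The subspace vanishing on $x$ has kernel $\det[k]_{(x,s),(x,t)}/\det[k]_{x,x}$. By the Cauchy--Binet formula, this kernel divided by $q(s)q(t)$ is a combination, with positive coefficients, of products $S_\kappa(x,s)S_\kappa(x,t)$ of Schur polynomials. The constant polynomial is among them, and all have nonnegative coefficients. Put $t=x_0$. For repeated zeros, replace rows and columns by divided differences.
\end{proof}

The third tool passes from designs that depend on $n$ to a fixed $G$. It is a category argument in the manner of Freedman (1965).

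\begin{lemma}\label{lem:baire}
Let $\mathcal C\subset\mathcal G$ and let $T_n$ be statistics. For an integer $s$, let $U_s$ be the set of $G$ such that $P_G(T_n>s)>\alpha-1/s$ for some $n\ge s$. Suppose that every $U_s\cap\mathcal C$ is dense in $\mathcal C$. Then, for all $G$ in a dense $G_\delta$ subset of the closure of $\mathcal C$, there are $n_s\to\infty$ with $P_G(T_{n_s}>s)>\alpha-1/s$.
\end{lemma}
\begin{proof}
For fixed $n$ the law of the sample is continuous in $G$, in total variation. So each $U_s$ is open, and Baire's theorem applies.
\end{proof}

\section{Examples}\label{sec:ex}

We first check that the targets can be estimated.

\begin{example}\label{ex:bessel}
Let $L=(\log n)/400$ and
\[
Q(\lambda)=J_0(2\sqrt{L\lambda})=\sum_{j\ge0}(-L\lambda)^j/j!^2 ,
\]
where $J_0$ is the Bessel function. Then $|Q|\le1$, and $Q\to0$ uniformly on $[\rho,\infty)$ for each $\rho>0$. Give an observed unit the weight $W=1-(-L)^K/K!$. Then $|W|\le1+e^L=o(\sqrt n)$, and under the observed law
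\[
\E W=1+\mu(1-Q),\qquad \E(WX/K)=\E(X/K)+\mu(p(1-Q)).
\]
By \eqref{eq:fun}, $\sum W_i(X_i/K_i)/\sum W_i$ is consistent for $\eta_G$ at every $G\in\mathcal G$. This is a variant of the smoothed Good--Toulmin estimators of Orlitsky, Suresh and Wu (2016).

Truncating the series also exhibits $\eta_G$ as a limit of continuous functions of finitely many $f_y$. We saw that $\hat f_y\to f_y$ in probability. These are the hypotheses of Theorem 2 of Greenshtein and Ritov (2026), so our results show that it does not extend to vanishing cutoffs.
\end{example}

In the next design the data reveal the smallest atom, but cannot locate it.

\begin{example}\label{ex:small}
In the count model, fix a finitely supported $G_0$, and let $n\to\infty$ along a sequence with $\eps\log n\to0$. Put
\[
R=\tfrac1{16}\log n,\qquad m=\lfloor R/3\rfloor,\qquad w=\max(R\eps,1/R)^{1/3}\to0 .
\]
Let $h\in[h_0/R,1/R]$, where $h_0$ is a small absolute constant, and define
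\[
\mathcal X=\{hl^2:1\le l\le m\}\cup\{h/3,\,h/2,\,R\},\qquad x_0=wh .
\]
Divide each atom of $G_0$ between its two neighbors in $\mathcal X$, preserving its mean. Add mass $wh/x$ at each $x\in\mathcal X$ and mass $w$ at $x_0$, and normalize. The result $G_n$ is continuous in $h$, and tends to $G_0$ in $\mathcal G$ for any choice of $h$. Since $x_0/\eps\to\infty$, it respects the cutoff.
\end{example}

The last design has one atom below the cutoff, at $p=0$. The harm will occur at $p=1$.

\begin{example}\label{ex:joint}
In the joint model, let $\mathcal C_0$ consist of the finitely supported distributions that have an atom at $z_0=(1,1)$, and all other atoms on the two axes with $\lambda<1/2$. Fix $G_0\in\mathcal C_0$, represented by $\mu_0$. Fix also $w>0$ and an integer $J\ge2$. Define $t$ and $\sigma$ by
\[
t=\eps^2=\sigma^{2J-1/2},
\]
and let $\mu$ be proportional to
\[
\mu_0+w\,\delta_{(0,\eps/2)}+\frac wJ\sum_{l=1}^J\delta_{(l\sigma,0)} .
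\]
The normalizing factor tends to one. For large $n$, the corresponding $G_n$ lies in $\mathcal C_0$, within $Cw$ of $G_0$ in total variation.

Informally, the atom below the cutoff forces an error of order $t$ on the fit. The atom at $z_0$ passes this error to the axis $v=0$. There the fit reduces it by merging the $J$ small atoms into fewer ones, and restores their first moment by a large mass at the cutoff.
\end{example}

\section{On the asymptotics of the SPMLE with a vanishing cutoff}

\subsection{Large cutoffs in the count model}\label{sec:large}

Without sampling noise, a cutoff cannot inflate the odds.

\begin{lemma}\label{lem:pop}
Let $\mu'$ be finitely supported, with density $f'$, and let $\nu$ be a fit to $f'$. Then $\nu(1)\le\mu'(1)$.
\end{lemma}
\begin{proof}
If $\mu'$ has no mass below $\eps$, then $\nu=\mu'$. Otherwise the density $g$ of $\nu$ differs from $f'$, and $\mu'(D)=\sum f_j'^2/g_j-1>0$. Hence $D(x)>0$ for some $x\in(0,\eps)$. The support of $\nu$ is bounded: if it extends beyond that of $\mu'$, then $f'_j/g_j\to0$ and $D\to-\infty$. So $\nu$ has a finite number $k$ of atoms, and $D$ has at least $2k-1$ zeros in $(x,\infty)$.

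The sum $\phi(s)=\mu'(\lambda^s)-\nu(\lambda^s)$ has at most $k$ negative terms, hence at most $2k$ real zeros. It is positive near $-\infty$. For $j\ge1$, $\phi(j)$ has the sign of the $j$th coefficient of $D$.

Suppose $\phi(0)<0$. If the first nonzero coefficient of $D$ is positive, then $\phi(0),\phi(1),\dots$ has at least $1+(2k-1)$ sign changes. If it is negative, $D$ has a further zero in $(0,x)$, and there are again $2k$ sign changes. As $\phi$ also has a negative zero, this is a contradiction.
\end{proof}

\begin{proposition}\label{pr:large}
In the count model, if $\liminf\eps_n\log n>0$, then $\hat\psi\to\psi_G$ in probability for every $G\in\mathcal G$.
\end{proposition}
\begin{proof}
Choose a finitely supported $\mu'$ with $\|f'-f\|_1\le1/n$ and $\mu'(1)\le\mu(1)+1/n$. Let $\nu$ be a fit to $f'$, with density $g$. With $L$ and $Q$ from Example \ref{ex:bessel}, we first show
\begin{equation}\label{eq:close}
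|(\hm-\nu)(1-Q)|\le\sum_{j\ge1}\frac{L^j}{j!}|\hat f_j-g_j|=o_P(1).
\end{equation}
The terms with $j>6L$ sum to $o(1)$.

By \eqref{eq:D}, $\sum ag/\hat f\le1$ and $\sum f'\hat f/g\le1$. Adding these inequalities gives
\[
\sum_j\min(a_j,f'_j)\frac{(\hat f_j-g_j)^2}{\hat f_jg_j}\le\|a-f'\|_1=O_P(n^{-1/3}).
\]
The rate follows by splitting the norm at $j=n^{1/3}$ and using the finite mean. Hence the terms of \eqref{eq:close} with $f_j\ge n^{-1/6}$ sum to $O_P(e^Ln^{-1/12})=o_P(1)$.

There remains the set $I$ of $j\le6L$ with $f_j<n^{-1/6}$. Since $f_j\ge c^j/j!$, its members exceed $c\log n/\log\log n$. By \eqref{eq:D}, \eqref{eq:ratio} and Poisson concentration, every support point $\lambda\ge C$ of $\hm$ satisfies
\[
e^\lambda\le2\sum_{\lambda/2\le i\le2\lambda}\frac{a_i}{\hat f_i}\frac{\lambda^i}{i!}.
\]
Multiply by $\lambda^je^{-\lambda}$ and integrate, using $\hm(\lambda)\le1$ for the smaller support points. This gives
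\[
\frac{L^j}{j!}\hat f_j\le\frac{(CL)^j}{j!^2}+2\sum_ia_iV_j(i),\qquad V_j(i)=\frac{(2Li)^je^{-i/2}}{j!^2}.
\]
The same holds with $(g,f')$ in place of $(\hat f,a)$. The first terms sum to $o(1)$ over $I$. For the second, put $s=6eL/j$ and note that
\[
V_j(i)\le\min\bigl(3^{-j}e^{si},\;e^{8L-i/4}\bigr).
\]
Let $K\sim Po(\lambda)$. If $\lambda\le je^{-s}$, then $\E_\lambda V_j(K)\le(e/3)^j$. Otherwise $P_\lambda(K=j)\ge e^{-\lambda-6eL}$, and so
\[
\E_\lambda V_j(K)\le e^{8L-\lambda/5}\le e^{12L}P_\lambda(K=j)^{1/5}.
\]
By Jensen's inequality, $\sum_if_iV_j(i)\le C(e/3)^j+Ce^{12L}n^{-1/30}$ for $j\in I$. These bounds sum to $o(1)$. Since $\E a=f$ and $\|f'-f\|_1\le1/n$, \eqref{eq:close} follows.

By Lemma \ref{lem:hell}, the moments of $\lambda\hm$ and $\lambda\nu$ converge, in probability, to those of $\lambda\mu$. The latter has an exponential moment, so its moments determine it. Thus $\hm[\rho,\infty)$ and $\nu[\rho,\infty)$ tend to $\mu[\rho,\infty)$ at each continuity point $\rho>0$. Lemma \ref{lem:pop} now gives $\nu(0,\rho)\le\mu(0,\rho)+o(1)$.

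Since $L\eps_n$ is bounded away from zero, $Q\le\theta$ on $[\eps_n,\infty)$ for a constant $\theta<1$. So \eqref{eq:close} yields
\[
(1-\theta)\,\hm(0,\rho)\le2\mu(0,\rho)+o_P(1).
\]
Let $\rho\downarrow0$.
\end{proof}

\subsection{Small cutoffs in the count model}\label{sec:small}

\begin{proposition}\label{pr:small}
In Example \ref{ex:small}, $h$ can be chosen so that under $G_n$, with probability at least $1/2-o(1)$,
\[
\hat\psi\ge c\,w^2/(R\eps_n).
\]
The bound tends to infinity and eventually exceeds $1/(\eps_n\log^2n)$. For fixed $c_0>0$, the conclusion holds with the same design and cutoff, uniformly over sample sizes in $[c_0n,n]$.
\end{proposition}
\begin{proof}
Constant factors in the sample size affect none of the estimates, so we write it as $n$. Put $M=\lfloor10R\rfloor$, use the moments of $\mu$ to define $\mathcal H_M$, and let
\[
\omega(\lambda)=\prod_{x\in\mathcal X}(1-\lambda/x).
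\]
Note that $\omega(x_0)\to1$. Let $F$ maximize $F(x_0)$ among the multiples of $\lambda^2\omega^2$ of norm one. By Lemma \ref{lem:tp}, $F=\lambda^2\omega^2A$ with $A$ positive and nondecreasing on $[0,\infty)$, and $F$ is orthogonal to the multiples of $\lambda^2(\lambda-x_0)\omega^2$. Also $\mu(F)=\mu\{x_0\}F(x_0)$. The ratio $c_2/c_1$ stays bounded away from zero.

\emph{Step 1: the choice of $h$.} We have
\[
\|\lambda^j\|\le j!\le R^j\quad(j\le R),\qquad c_j\ge\mu\{R\}R^j\ge R^{-C}e^{-R}R^j .
\]
At $h=1/R$ the first bound gives $\|\lambda^2\omega^2\|\le R^2\prod_x(1+R/x)^2\le R^Ce^{2\pi R}$. As $\sqrt n=e^{8R}$, we get $\sqrt n\,\mu(F)\to\infty$.

The second bound and Cauchy--Schwarz give $|F|\le R^Ce^R$ on the circle $|\lambda|=R$. At $h=h_0/R$, $F$ has $2m$ zeros in $[0,h_0R/9]$. By the maximum principle, $F(x_0)\le R^Ce^R(h_0/8)^{2m}$, which is less than $1/n$ for small $h_0$. By continuity we may choose $h$ with
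\[
\sqrt n\,\mu(F)=w^{1/4}.
\]

\emph{Step 2: the noise.} By Stirling's formula and the bound on $c_j$, $f_j\ge n^{-0.9}$ for $j\le M$. By \eqref{eq:emp} and Lemma \ref{lem:hell}, both $H(a,f)$ and $H(\hat f,f)$ are $O_P(\sqrt{R/n})$. So $\hat f_j/f_j=1+O_P(n^{-0.04})$ uniformly in $j\le M$. Let $D^M$ be the Taylor polynomial of $D$ of degree $M$. Then, uniformly in $P\in\mathcal H_M$,
\begin{equation}\label{eq:norms}
|(\hm-\mu)(P)|\le O_P(\sqrt{R/n})\,\|P\|,\qquad\|D^M\|=O_P(\sqrt{R/n}).
\end{equation}
The variable $Z=\sqrt n\sum j!F_j(a_j-f_j)$ has variance $1-\mu(F)^2$, and $|j!F_j|\le f_j^{-1/2}=o(\sqrt n)$. Hence $Z\Rightarrow N(0,1)$. Since $F\ge0$ on $[0,\infty)$,
\begin{equation}\label{eq:Z}
\sqrt n\,\langle D^M,F\rangle=Z+\sqrt n\,(\mu-\hm)(F)+o_P(1)\le Z+o_P(1).
\end{equation}

\emph{Step 3: the fitted atoms.} For $x\in\mathcal X$ put $\Delta_x=\sqrt w\,e^{x/2}/|\omega'(x)|$. We have
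\[
\prod_{i\le m,\ i\ne l}\Bigl|1-\frac{l^2}{i^2}\Bigr|=\frac{(m+l)!\,(m-l)!}{2\,m!^2}\ge\tfrac12e^{l^2/(2m)} .
\]
Including the three other nodes, $x|\omega'(x)|\ge cl^4e^x$ at $x=hl^2$. At $h/3$ and $h/2$ this quantity is at least $c$, and at $R$ it is at least $8^m$. Therefore
\begin{equation}\label{eq:Delta}
\sum_x\Delta_x\le C\sqrt w\,h .
\end{equation}
Let $T=F/\lambda$, so that $\sqrt n\,\mu(T)\ge w^{-3/4}R$. By Lemma \ref{lem:tp}(i) and \eqref{eq:norms}, uniformly in $x\in\mathcal X$,
\begin{equation}\label{eq:T}
(\hm-\mu)\bigl(T/(\lambda-x)^i\bigr)=o_P(\mu(T)),\qquad i=0,1,2 .
\end{equation}
As $A$ is nondecreasing and $\mu\{x_0\}\le\mu\{x\}e^xx/h$,
\[
\mu\bigl(T/(\lambda-x)^2\bigr)\ge\mu\{x\}\,x\,\omega'(x)^2A(x)\ge\mu(T)/\Delta_x^2 .
\]
Compare $i=0$ with $i=2$ in \eqref{eq:T}. With probability tending to one, $\hm$ has an atom $\hat x$ within $2\Delta_x$ of every $x\in\mathcal X$. By \eqref{eq:Delta}, these atoms are distinct and exceed $\eps$.

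Put $\rho=\sqrt{w/R}$, and note that $h=o(\rho)$. Let $\mathcal E$ be the event that $\hm$ has a further atom $\xi\in(\eps,2\rho]$.

\emph{Step 4: $P(\mathcal E)\le1/2+o(1)$.} On $\mathcal E$, the function $D$ vanishes at $0$, and doubly at $\xi$ and at each $\hat x$. These are $2m+9\le R$ nodes in $[0,R']$, where $R'=R+1$. By Newton's formula, the Hermite interpolant of $\lambda^j$ at these nodes has, for $j>M$, norm at most
\[
\sum_{i\le R}\binom jiR'^{\,j-i}(2R')^i\le R'^{\,j}(2ej/R)^R .
\]
The interpolant of $D^M$ equals that of $D^M-D$. By \eqref{eq:ratio}, its norm is at most
\[
\sum_{j>M}e\sqrt j\,\frac{R'^{\,j}}{j!}\Bigl(\frac{2ej}R\Bigr)^R\le R^C(e/10)^{10R}(20e)^R\le R^Ce^{-9R}=o(n^{-1/2}).
\]
Subtracting it from $D^M$ leaves a polynomial $P$ that vanishes at all the nodes.

By Lemma \ref{lem:tp}(i), moving a positive zero of $P$ from $s$ to $s'$ changes $P$ by at most $C|s-s'|\,\|P\|$. Move each $\hat x$ to $x$, and the two zeros at $\xi$ to $0$ and $x_0$. The total displacement is $O(\rho)$, and the resulting polynomial is orthogonal to $F$. Thus, on $\mathcal E$,
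\[
\sqrt n\,\langle D^M,F\rangle=O_P(\rho\sqrt R)+o(1)=o_P(1).
\]
By \eqref{eq:Z}, $Z\ge-o_P(1)$ on $\mathcal E$, which proves the claim.

\emph{Step 5: the mass at the cutoff.} Suppose that $\mathcal E$ fails. The part of $\hm(T)$ from $\lambda>\rho$ is at most
\[
\hm(F)/\rho=O_P(w^{-1/2}R/\sqrt n)=o_P(\mu(T)).
\]
If $\hat x\le\rho$, all the other atoms of $\hm$ are at least $ch$ away from $x$. Then \eqref{eq:T} with $i=1$ gives $\hm\{\hat x\}T(\hat x)\le C\Delta_x\mu(T)/h$, with probability tending to one. By \eqref{eq:Delta}, these terms sum to $o(\mu(T))$.

Only the cutoff remains, so $\hm\{\eps\}T(\eps)\ge\mu(T)/2$ outside an event of vanishing probability. Finally $T(\eps)\le\eps A(x_0)$, whereas $\mu(T)\ge cwx_0A(x_0)$. Hence $\hm\{\eps\}\ge cw^2h/\eps$. The stated properties of this bound follow from the definition of $w$.
\end{proof}

\begin{theorem}\label{th:count}
In the count model, let $\eps_n\to0$ be deterministic. Then $\hat\psi\to\psi_G$ in probability for every $G\in\mathcal G$ if, and only if,
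\[
\liminf_{n\to\infty}\eps_n\log n>0 .
\]
If the condition fails, there is a dense $G_\delta$ subset of $\mathcal G$ on which
\[
\limsup_nP_G(\hat\psi>s)\ge1/2\quad\text{for every }s.
\]
\end{theorem}
\begin{proof}
Sufficiency is Proposition \ref{pr:large}. For the rest, apply Lemma \ref{lem:baire} with $\alpha=1/2$, with $\mathcal C$ the finitely supported distributions, and with $T_n$ the infimum of $\hat\psi$ over the SPMLEs. Proposition \ref{pr:small} verifies its hypothesis.
\end{proof}

\subsection{The joint model}\label{sec:joint}

Sampling noise drives Proposition \ref{pr:small}, and a larger cutoff cures that failure. The next failure is driven by the cutoff itself.

\begin{proposition}\label{pr:joint}
In Example \ref{ex:joint}, let $n\to\infty$ along a sequence with $\eps_n\ge n^{-1/5}$. For every sufficiently large $J$, we have $\hat\psi\to\infty$ and $\hat\eta\to1$ in probability under $G_n$.
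\end{proposition}
\begin{proof}
Call a sample \emph{good} if
\[
H(a,f)\le n^{-0.45}\quad\text{and}\quad|a_y-f_y|\le2^{|y|}n^{-0.45}\sqrt{f_y}\ \text{ for all }y.
\]
By \eqref{eq:emp} and Chebyshev's inequality, the sample is good with probability tending to one. Note that $n^{-0.45}=o(t)$. The rest of the proof is deterministic and concerns good samples.

The constants $c,C$ do not depend on $J$. The terms $O(\cdot)$ and $o(\cdot)$, and the point from which an estimate holds, may depend on $J$. Put $W_0=\mu_0\{z_0\}$ and $\Omega=\prod_i(1-\lambda/\lambda_i)^2$, where $\lambda_i$ ranges over the intensities of the atoms of $\mu_0$.

\emph{Step 1: compactness.} Move the atom $(0,\eps/2)$ to $(0,\eps)$, and change its mass so as to preserve $\mu(e^\lambda-1)$. Each $c_y$ changes by at most $Ct$, and $W_0/2\le c_y\le C$. So Lemma \ref{lem:hell} gives $H(\hat f,f)\le Ct$. Consequently
\begin{equation}\label{eq:mom}
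|(\hm-\mu)(P)|\le C_Pt\quad\text{for each polynomial $P$ with }P(0)=0 .
\end{equation}
Thus $\lambda\hm\to\lambda\mu_0$ weakly, and $\hm(z^y)\ge c\,2^{-|y|}$. Write $d=D/t=\sum d_yz^y$. These bounds and the definition of a good sample yield
\begin{equation}\label{eq:coef}
|d_y|\le\frac{C\,4^{|y|}}{\sqrt{y!}},\qquad d_y=-\frac{(\hm-\mu)(z^y)}{t\,y!\,\mu_0(z^y)}+o(1).
\end{equation}
So the functions $d$ form a normal family of entire functions. Every limit $d^*$ is nonpositive on the quadrant and vanishes at the atoms of $\mu_0$.

By \eqref{eq:mom}, $\hm(v\Omega)=O(\eps)$. As $1-p\le v/\eps$ on the support of $\hm$, and $\Omega(0)=1$, it follows that $\hm(1-p)=O(1)$. By \eqref{eq:fun}, it suffices to prove $\hm(1)\to\infty$. Suppose instead that, for infinitely many $J$, there is a sequence of good samples and SPMLEs with $n\to\infty$ and $\hm(1)$ bounded. In Steps 2--4 we fix such a $J$, and assume that $d\to d^*$.

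\emph{Step 2: the gradient at the origin.} The polynomial $(\lambda-\eps)v\Omega$ has a nonnegative $\hm$-integral, and $\mu$-integral $-(1+o(1))wt/4$. Hence $H(\hat f,f)\ge ct$, and Lemma \ref{lem:hell} gives $\mu(d)\ge ct$. Since $d\le0$ at all other atoms of $\mu$, we get $d(0,\eps/2)\ge ct$. Together with $d(0,\eps)\le0$, a Taylor expansion gives
\[
c\eps\le d_{01}\le C\eps .
\]
Thus $d(0,\eps/2)\le Ct$, and $\mu(d)>0$ forces $d(l\sigma,0)=O(t)$ for $l\le J$. Interpolation at these points gives $d_{i0}\sigma^i=O(\sigma^{J+1})$ for $i\le J$. As $\eps=\sigma^{J-1/4}$, we have $d_{10}=o(\eps)$ and $d_{20}=o(1)$. For fixed $V>0$, therefore,
\[
0\ge d(\eps,V\eps)/t=V\,(d_{01}/\eps+d_{11}+d_{02}V)+o(1).
\]
Taking $V$ small shows that
\begin{equation}\label{eq:d11}
d_{11}\le-c .
\end{equation}
At a support point of $\hm$ with $v>0$ and $\lambda>\eps$ we have $\partial_vd=0$. Hence, for a small fixed $\rho$, every support point with $v>0$ and $\lambda\le\rho$ satisfies
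\begin{equation}\label{eq:cone}
u\le C(\eps+v).
\end{equation}

\emph{Step 3: $d^*(u,0)=O(u^{2J+1})$.} Otherwise, by Hurwitz's theorem and after decreasing $\rho$, $d(\cdot,0)$ has at most $2J$ zeros in $[0,\rho]$. One is at $0$, so $\hm$ has at most $J-1$ support points in $(\eps,\rho]\times\{0\}$. Choose a polynomial $q$ of degree at most $J-1$, with largest absolute coefficient one, such that $q(u/\sigma)$ vanishes at them. Put $P=u\,q(u/\sigma)^2\Omega$.

The values $q(1),\dots,q(J)$ cannot all be small, so $\mu(P)/\sigma$ is bounded away from zero. By \eqref{eq:mom}, $(\hm-\mu)(P)=O(t\sigma^{2-2J})=o(\sigma)$. But the following three bounds show that $\hm(P)=o(\sigma)$, a contradiction.
\begin{itemize}
\item On $\lambda>\rho$ we have $P=O(\sigma^{2-2J}u\lambda^{2J-1}\Omega)$, and $\hm(u\lambda^{2J-1}\Omega)=O(t)$.
\item At support points with $\lambda\le\rho$ and $v\le\eps$, either $P=0$ or, by \eqref{eq:cone}, $u\le C\eps$. They contribute $O(\eps)\hm(1)=o(\sigma)$.
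\item At support points with $\lambda\le\rho$ and $v>\eps$, \eqref{eq:cone} gives $u\le Cv$. They contribute $O\bigl(\hm(v\Omega)+\sigma^{2-2J}\hm(v^{2J-1}\Omega)\bigr)=O(\eps+\sigma^{2-2J}t)$.
\end{itemize}

\emph{Step 4: the fit cannot move mass from $z_0$ to the right.} Let $x_i<1/2$ be the atoms of $\mu_0$ on the axis $v=0$. Apply Lemma \ref{lem:tp}(ii) in the variable $u$, with $M=\infty$, $c_j=\mu_0(u^j)$, $x_0=0$ and $q=u^{2J-1}\prod(u-x_i)^2$. We obtain
\[
F(u)=u^{2J}A(u)\prod_i(u-x_i)^2 .
\]
By Fatou's lemma and $H(\hat f,f)\le Ct$, the function $d^*(\cdot,0)$ belongs to $\mathcal H_\infty$. It vanishes doubly at the $x_i$, so by Step 3 it is orthogonal to $F$.

Since $F$ is a finite combination of kernel functions and their derivatives at points of $[0,1/2)$, and $c_j\ge W_0$, the sequence $j!F_j$ is absolutely summable. Dominated convergence and \eqref{eq:coef} give
\[
(\hm-\mu)(F)/t=\sum_jj!F_j(\hat f_{j0}-f_{j0})/t\to-\langle d^*(\cdot,0),F\rangle=0 .
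\]
As $\sigma^{2J}=o(t)$, this says that $\hm(F)=\mu\{z_0\}F(1)+o(t)$.

Put $\Gamma=uv|z-z_0|^2$, which vanishes on the support of $\mu$. By \eqref{eq:mom},
\begin{equation}\label{eq:Gamma}
\hm\bigl(\Gamma(1+\lambda)^k\bigr)\le C_kt,\qquad k=0,1,\dots
\end{equation}
Let $S=[1/2,3/2]^2$, and let $S'\subset S$ be a fixed square centered at $z_0$. If $\phi$ is affine, there is an affine $\ell$ with $|\phi1_{S'}-uv\ell|\le C\Gamma$ on the quadrant. Therefore
\begin{equation}\label{eq:local}
|(\hm-\mu)(\phi1_{S'})|\le Ct\qquad\text{for }\phi=1,\ u-1,\ v-1 .
\end{equation}
Let $h_J(u)=(u^{2J}-1)/(2J)$. Define $k_J=h_J$ on $S$, and $k_J=(h_J)_+$ off $S$. On $[1/2,\infty)$ the ratio $F'(u)/u^{2J-1}$ is nondecreasing, so $F\ge F(1)+F'(1)h_J$ there. As $F\ge0$, we have $F\ge F(1)1_S+F'(1)k_J$ on the quadrant. Also $0<F(1)\le F'(1)/(2J)$. Integrating and using \eqref{eq:local}, we obtain
\begin{equation}\label{eq:kJ}
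\hm(k_J)\le Ct/J .
\end{equation}

\emph{Step 5: letting $J\to\infty$.} For each of the infinitely many $J$, take one sufficiently late member of its sequence. From now on limits refer to this diagonal sequence. The constants above are independent of $J$. So, along a subsequence, $d$ converges to a new limit $d^*$, and $(\hm-\mu)(u^iv^j)/t\to\tau_{ij}$.

This $d^*$ is nonpositive on the quadrant and vanishes at $z_0$. By Step 3, it vanishes on the whole axis $v=0$. By \eqref{eq:coef} and \eqref{eq:d11}, $\tau_{11}>0$ and
\begin{equation}\label{eq:star}
d^*(u,v)=d^*(0,v)-\frac1{W_0}\sum_{i\ge1}b_i(v)\frac{u^i}{i!},\qquad b_i(v)=\sum_{j\ge1}\tau_{ij}\frac{v^j}{j!}.
\end{equation}

Fix $i,j\ge1$ and $\gamma>0$. We claim that for all large $J$, on the whole quadrant,
\begin{equation}\label{eq:point}
\phi:=u^i(u-1)v^j\le k_J+\gamma\,\Gamma(1+\lambda)^{i+j}.
\end{equation}
On $S$ we have $\phi\le(u-1)+C_\gamma(u-1)^2+\gamma\Gamma$. The functions $h_J$ increase with $J$, and $h_J''(1)=2J-1$. So \eqref{eq:point} holds on $S\cap\{|u-1|\le\rho\}$, for some $\rho>0$ and all large $J$. On the rest of $S$, either $\phi$ is bounded above by a negative constant while $h_J\to0$, or $h_J\to\infty$, uniformly in both cases. Off $S$, the last term of \eqref{eq:point} suffices when $u\le1+\gamma/4$, and also when $\lambda$ is large. What remains is a bounded set on which $h_J\to\infty$ uniformly. This proves the claim.

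Integrating \eqref{eq:point}, and using \eqref{eq:Gamma} and \eqref{eq:kJ}, gives $\tau_{i+1,j}\le\tau_{ij}$. Hence $b_i(v)$ is nonincreasing in $i$. It is nonnegative, for otherwise $d^*(u,v)\to+\infty$ as $u\to\infty$. Now $d^*(z_0)=0$ forces $d^*(0,1)=0$ and $b_i(1)=0$ for all $i$. So $\tau_{ij}=\tau_j$ does not depend on $i\ge1$, and $b_i=b$ satisfies
\[
b\ge0,\qquad b(1)=0,\qquad b'(0)>0 .
\]
Taking second differences in $i$ and in $j$, we find for $j\ge1$ that
\begin{equation}\label{eq:diff}
\frac{\hm(uv^j(u-1)^2)}t\to0,\qquad\frac{\hm(uv^j(v-1)^2)}t\to\tau_{j+2}-2\tau_{j+1}+\tau_j .
\end{equation}
Thus $(\tau_j)$ is convex and has at most two sign changes. By Descartes' rule, the only positive zero of $b$ is a double zero at $1$, with $b''(1)>0$.

\emph{Step 6: the contradiction.} We show that the second limit in \eqref{eq:diff} is zero. By \eqref{eq:star}, $\partial_v^2d^*(z_0)<0$. So, on a small square $S'$ centered at $z_0$, of half-side $\rho$,
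\[
d\le\ell+C(u-1)^2-c(v-1)^2 ,
\]
where $\ell$ is the first-order Taylor polynomial of $d$ at $z_0$. Its coefficients tend to zero and $\ell(z_0)\le0$, so \eqref{eq:local} gives $\hm(\ell1_{S'})\le o(t)$. Since $d=0$ on the support of $\hm$, the first limit in \eqref{eq:diff} yields $\hm((v-1)^21_{S'})=o(t)$.

The region $|u-1|>\rho$ contributes $o(t)$ to $\hm(uv^j(v-1)^2)$, again by the first limit. The region $v>V$ contributes at most $C_jt/V$, by \eqref{eq:Gamma}. Finally, consider
\[
|u-1|\le\rho,\qquad|v-1|\ge\rho,\qquad0<v\le V .
\]
Here $(d(u,v)-d(u,0))/v$ converges uniformly to $d^*(u,v)/v$, which is bounded above by a negative constant. As $d(u,0)\le0$, this region eventually contains no support point.

Letting $V\to\infty$, we conclude that $\tau_j$ is affine in $j$. It then has at most one sign change, contradicting the double zero of $b$.
\end{proof}

\begin{theorem}\label{th:joint}
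In the joint model, let $\eps_n\to0$ be any deterministic sequence, and let $0<\gamma<1$. There are a fixed $G\in\mathcal G$ with $\eta_G<\gamma$ and sample sizes $n_s\to\infty$ along which
\[
\liminf_{s\to\infty}P_G\bigl(\hat\psi>s\ \text{ and }\ \hat\eta>1-1/s\bigr)\ge1/2 .
\]
If $\eps_n\ge n^{-1/5}$ for infinitely many $n$, then $G$ can be taken with $\lambda\le2$, and the probability can be made to tend to one.
\end{theorem}
\begin{proof}
Let $T_n$ be the infimum of $\min\{\hat\psi,(1-\hat\eta)^{-1}\}$ over the SPMLEs. Suppose that $\eps_n\ge n^{-1/5}$ infinitely often. Proposition \ref{pr:joint}, with $w$ arbitrarily small, verifies the hypothesis of Lemma \ref{lem:baire} for $\mathcal C_0$ and $\alpha=1$. All members of the closure of $\mathcal C_0$ have $\lambda\le2$. Those with $\eta_G<\gamma$ form a nonempty relatively open set, which therefore contains the required $G$.

Otherwise $\eps_n<n^{-1/5}$ eventually. Let $\mathcal C$ consist of the following distributions. With probability $1-\gamma/2$, $(\lambda,p)=(1,0)$. With probability $\gamma/2$, $p=1$ and $\lambda$ has a finitely supported law. On the closure of $\mathcal C$, $\eta_G=\gamma/2$.

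All observations now have $X\in\{0,K\}$. Replacing a mass at $(\lambda,p)$ by fractions $p$ at $(\lambda,1)$ and $1-p$ at $(\lambda,0)$ does not lower the probability of any observed cell. If $0<p<1$, it raises those with $K\ge2$. So, with probability tending to one, every SPMLE is supported on $p\in\{0,1\}$. It then consists of count-model SPMLEs $\hm_0$ and $\hm_1$ for the two groups, weighted by the sample proportions. These proportions are bounded away from zero with probability tending to one.

Lemma \ref{lem:hell} and \eqref{eq:emp} give $\hm_0(\lambda(\lambda-1)^2)=O_P(n^{-1/3})$, whence
\[
\hm_0(1)\le2+O_P(n^{-1/3})/\eps_n .
\]
In the group $p=1$, use the design of Example \ref{ex:small}. Conditionally on the group sizes, Proposition \ref{pr:small} gives $\hm_1(1)\ge1/(\eps_n\log^2n)$ with probability at least $1/2-o(1)$. By \eqref{eq:fun}, $P(T_n>s)\ge1/2-o(1)$ for every $s$. Apply Lemma \ref{lem:baire} with $\alpha=1/2$.
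\end{proof}

\section{Future work on data-dependent cutoffs}

The distribution in Theorem \ref{th:joint} depends on the sequence of cutoffs, and the failure is established along a subsequence. We have not treated cutoffs chosen from the data, fixed upper bounds on the fitted intensities, or finite grids. In particular, the theorem makes no assertion about the numerical estimates of Greenshtein and Ritov (2026).

The contrast between the two theorems suggests a repair. One could estimate $\psi_G$ from the counts alone, with $\eps_n=1/\log n$, and then maximize the joint likelihood subject to that value. It would be useful to compare the accuracy of this estimator with that of the weighted average in Example \ref{ex:bessel}.

\bigskip
{\bf \Large References:}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.4em}}
\item Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
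\item Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. {\it Ann. Math. Statist.} 36, 454--456.
\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Statist.} 16, 5934--5954.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Han, Y., Mart\'inez Le\'on, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.
\item Karlin, S. (1968). {\it Total Positivity.} Stanford University Press.
\item Lindsay, B. G. (1995). {\it Mixture Models: Theory, Geometry and Applications.} Hayward, CA: IMS.
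\item Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. {\it Canad. J. Statist.} 21, 139--147.
\item Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. {\it Ann. Statist.} 35, 917--930.
\item Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. {\it Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
\item Patilea, V. (2001). Convex models, MLE and misspecification. {\it Ann. Statist.} 29, 94--123.
\item P\'olya, G. and Szeg\H o, G. (1976). {\it Problems and Theorems in Analysis II.} Springer.
\item Simar, L. (1976). Maximum likelihood estimation of a compound Poisson process. {\it Ann. Statist.} 4, 1200--1209.
\item Wang, J.-P. Z. and Lindsay, B. G. (2005). A penalized nonparametric maximum likelihood approach to species richness estimation. {\it JASA} 100, 942--959.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} 47, 857--883.
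\end{list}

\end{document}
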